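# The Deductive Limits of Coinductive Proofs for Hyperliveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyCo, the framework of Correnson and Finkbeiner, proves $\forall^*\exists^*$ safety hyperproperties by coinduction. It is incomplete. Two ways to extend it are to derive a goal from other HyCo lemmas and to add prophecy variables. We determine exactly how far these extensions go for $\forall\exists$ safety goals over countable systems without dead ends. We allow arbitrary auxiliary systems of this kind and arbitrary logical reasoning, provided that traces are obtained only from HyCo lemmas and prophecy axioms. Without prophecy, a goal is derivable exactly when the universal runs split into countably many cases, each won by a strategy. We give matching characterizations for Boolean and integer prophecy variables, each with and without dynamic allocation. The five resulting levels are distinct. In particular, integer prophecy variables prove that a queue of lazily flipped coins refines a queue of eagerly flipped coins. Without dynamic allocation, no number of them proves the same for a stack.

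## 1 Introduction

Many security and refinement properties say that every execution of a system has a suitable partner execution. Correnson and Finkbeiner [4] prove such properties with HyCo, a coinductive relation that builds the partner one step at a time. This fails when an early choice depends on a later event. They leave completeness to future work and suggest adding prophecy variables, which make the corresponding games complete for finite systems [2, 17].

The usual counterexamples do not settle what a HyCo user can prove. Consider, over all Boolean traces, the formula

$$\forall\tau_1\,\exists\tau_2.\ \tau_2[0]=\tau_1[1].$$

It has no HyCo proof. However, HyCo proves that some trace starts with $0$ and that some trace starts with $1$, and the formula follows by a case distinction. A lower bound relevant to a proof assistant should therefore account for auxiliary lemmas, including lemmas with more quantifiers and lemmas about other systems.

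A second question is which prophecy variables to add. They can range over Booleans or integers, and they can be declared statically or allocated during an execution. Completeness for finite systems does not tell us whether these choices matter for the infinite-state programs that HyCo targets.

We answer both questions for countable systems without dead ends. Our derivations may use any countable set of HyCo lemmas and any logical consequence of them. The one restriction is that the existence of a trace must come from a lemma or a prophecy axiom, rather than from unfolding the semantics of a system. Our contributions are the following.

1. We characterize the $\forall\exists$ safety goals derivable without prophecy, and with each of the four kinds of prophecy variables (Theorem 4.2).
2. We separate all five levels by refinements between cells, queues and stacks (Theorem 5.1). Integer values and dynamic allocation turn out to be incomparable. Having both separately is weaker than having dynamically allocated integers.
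3. We show that the four kinds coincide on finite systems with $\omega$-regular specifications. There, one fixed Boolean prophecy axiom makes every true formula derivable, whatever its quantifier prefix (Theorem 6.2).

## 2 Preliminaries

### 2.1 Streams and Runs

A *stream* is an element of $\mathbb N^\omega$. We encode countable alphabets in $\mathbb N$ and put $\mathbb B=\{0,1\}$. We write $x[t]$ for the letter at position $t$, $x[{\le}t]$ for the prefix ending there, and $\langle x,y\rangle$ for the letterwise pairing of two streams. A map $f$ on streams is *causal* if $x[{\le}t]$ determines $f(x)[{\le}t]$.

Systems are labeled transition systems as in [4]. A *step* $s\overset{e}{\rightsquigarrow}s'$ consists of silent transitions followed by the event $e$. **Throughout, systems have countably many states and events, and every state has a step.**

A *run* is a stream $x=(e_0,s_0)(e_1,s_1)\cdots$ that records consecutive steps from the initial state. Its *trace* is $\mathit{tr}(x)=e_0e_1\cdots$. The quantifiers $\forall^S$ and $\exists^S$ range over the traces of the system $S$.

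For a formula $G=\forall^A\exists^B\psi$, an *instance* is a run $x$ of $A$. A *solution* for $x$ is a run $y$ of $B$ with $(\mathit{tr}(x),\mathit{tr}(y))\in\psi$. A *safety* relation is a topologically closed one. If $\psi$ is a safety relation, the set of instance–solution pairs is closed.

### 2.2 HyCo and Strategies

The derivative $\Delta_{\vec e}(\psi)$ contains the tuples of traces that satisfy $\psi$ once the events $\vec e$ are prepended. The relation $\mathtt{hyco}^{m,n}$ of [4] is the greatest set of tuples $(s_1,\dots,s_{m+n},\psi)$ with the following property. For all steps from the first $m$ states there are steps from the last $n$ states such that the derivative is nonempty, and the new states together with the derivative are again in the set.

A *HyCo lemma* is a formula $\forall^{S_1}\cdots\forall^{S_m}\exists^{S_{m+1}}\cdots\exists^{S_{m+n}}\psi$, with $\psi$ a safety relation, whose initial tuple belongs to $\mathtt{hyco}^{m,n}$. This includes everything provable with the rules and up-to techniques of [4]. We use the correspondence with games observed there in the following form.

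**Lemma 2.1 (Strategies).** *A $\forall^m\exists^n$ safety formula is a HyCo lemma if and only if some causal map sends every tuple of universal runs to a tuple of existential runs such that the traces satisfy $\psi$.*

*Proof.* Given a HyCo lemma, fix an answer to every universal move from every tuple of $\mathtt{hyco}^{m,n}$. Following these answers is causal. All derivatives along the way are nonempty, so the traces satisfy the closed relation $\psi$.

Conversely, given the map, collect the states and derivatives reached along all prefixes of its inputs and outputs. Every universal move extends to a run, so these tuples form a postfixed point. ∎

### 2.3 Computability

We write $z'$ for the halting problem relative to a stream $z$. A *Turing ideal* is a nonempty set of streams closed under pairing and relative computability. We use two standard facts.

- **(F1)** For any countable family of Borel sets of a fixed finite class $\boldsymbol\Sigma^0_k$, there is a stream $z$ such that the family is uniformly $\Sigma^0_k$ relative to $z$. Which members contain $x$ is then computable from the $k$-th jump of $\langle x,z\rangle$.
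- **(F2)** For every $z$ there is a Turing ideal $M$ with $z\in M$ and $z'\notin M$ such that every infinite binary tree computable from a member of $M$ has a branch in $M$. This follows by iterating the low basis theorem [8, 16].

## 3 Hyperliveness and Logical Consequence

### 3.1 Reasoning with Lemmas

A proof that obtains traces only from lemmas remains valid if we replace the trace sets by any other sets that satisfy those lemmas. We take this as our definition. An *interpretation* $T$ assigns to each system $S$ an arbitrary set $T(S)$ of infinite event sequences, over which $\forall^S$ and $\exists^S$ then range.

**Definition 3.1 (Derivability).** A formula $G$ is *derivable from* a set $\mathcal A$ of axioms if there is a countable set $\Phi$ of HyCo lemmas such that every interpretation satisfying $\Phi\cup\mathcal A$ satisfies $G$.

The lemmas may concern any auxiliary systems, including systems with noncomputable ghost state. The passage from lemmas to goal may use induction, excluded middle and choice. Derivability is transitive, and formulas derivable from true axioms are true.

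### 3.2 Closed Families of Streams

We can replace lemmas and auxiliary systems by a closure condition. Let $F$ be a set of total causal maps. A set $M$ of streams is *$F$-closed* if it is closed under pairing and under the maps in $F$. It *solves* a $\forall\exists$ formula if every instance in $M$ has a solution in $M$.

**Lemma 3.2 (Closed families).** *Let $G$ be a $\forall\exists$ formula and $\mathcal A$ a countable set of such formulas. Then $G$ is derivable from $\mathcal A$ if and only if, for some countable $F$, every $F$-closed set that solves all members of $\mathcal A$ solves $G$.*

*Proof.* For a set $M$ of streams, put

$$T_M(S)=\{\mathit{tr}(x)\mid x\in M\text{ is a run of }S\}.$$

A $\forall\exists$ formula holds in $T_M$ exactly when $M$ solves it.

($\Rightarrow$) Apply Lemma 2.1 to each member of $\Phi$. Let $F$ contain the components of the resulting maps, viewed as unary maps on paired streams. A lemma without universal quantifiers contributes constant maps. If $M$ is nonempty, $F$-closed and solves $\mathcal A$, then $T_M$ satisfies $\Phi\cup\mathcal A$, and hence $G$. The empty set solves $G$ trivially.

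($\Leftarrow$) Let $N$ be a fresh one-state system that can emit every natural number. For each system $S$ occurring in $\mathcal A$ or $G$, choose a causal map $\rho_S$ from streams to runs of $S$ that fixes every run. It copies its input until the first illegal step and then continues with legal steps. By Lemma 2.1, the following are HyCo lemmas:

$$
\begin{array}{ll}
\forall^N x\,\forall^N y\,\exists^N w.\ w=\langle x,y\rangle, &
\forall^N x\,\exists^N y.\ y=f(x)\quad(f\in F),\\[2pt]
\forall^S\tau\,\exists^N x.\ x\text{ is a run of }S\text{ with trace }\tau,\qquad &
\forall^N x\,\exists^S\tau.\ \tau=\mathit{tr}(\rho_S(x)).
\end{array}
$$

Suppose $T$ satisfies these lemmas and $\mathcal A$, and put $M=T(N)$. The first line makes $M$ $F$-closed. The second gives $T(S)=T_M(S)$ for the systems in question. Thus $M$ solves $\mathcal A$, so it solves $G$, and $T$ satisfies $G$. ∎

If $\mathcal A$ is finite, finitely many lemmas suffice. For $F=\{f_0,f_1,\dots\}$, replace the lemmas for the individual maps by three lemmas over $N$. They assert the existence of $0^\omega$, of the letterwise successor of any stream $c$, and of $f_{c[0]}(x)$ for any $c$ and $x$.

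## 4 From Case Distinctions to Prophecy Variables

### 4.1 Lazy and Eager Containers

A prophecy variable receives, when it is created, the value with which it will later be resolved [9, 12]. Its soundness is itself a hyperproperty: choosing values late yields no more traces than choosing them early.

Fix $V\in\{\mathbb B,\mathbb N\}$. An *eager* container stores an arbitrary value of $V$ in each variable it creates. A read reports the stored value and discards the variable. We consider four containers.

- **Cell.** There is always one variable. The event $\mathit{wait}$ does nothing. The event $\mathit{read}(v)$ reads the variable and creates a new one.
- **Heap.** Each event creates a specified finite number of consecutively numbered variables. It may also read one variable created earlier, reporting its number and value.
- **Queue.** The event $\mathit{put}$ creates a variable, and $\mathit{get}(v)$ reads the oldest one.
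- **Stack.** The event $\mathit{put}$ creates a variable, and $\mathit{get}(v)$ reads the newest one.

The last three start empty. The *lazy* version of a container stores no values and lets a read report any element of $V$. Its runs and traces determine each other causally, so we identify them. We write $\mathsf{Cell}_V$, $\mathsf{Heap}_V$, $\mathsf{Queue}_V$ and $\mathsf{Stack}_V$ for the respective formulas

$$\forall^{\mathit{lazy}}\,\exists^{\mathit{eager}}\ \square\,\mathit{eq},$$

where $\square\,\mathit{eq}$ is equality of traces. All are true. The *canonical solution* stores in each variable the value with which it will be read, and $0$ if it is never read.

As an axiom, $\mathsf{Cell}_V$ provides statically declared, reusable prophecy variables. It may be instantiated any number of times, also on traces computed from earlier predictions. The axiom $\mathsf{Heap}_V$ provides dynamic allocation.

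### 4.2 Counting the Candidates

The power of each axiom depends on what a solution may leave undecided after a finite prefix. Let $f$ be a partial map on streams, with an arbitrary domain $D$. For a word $u$ of length $t+1$, its set of *candidates* is

$$C_f(u)=\{f(x)[{\le}t]\mid x\in D,\ x[{\le}t]=u\}.$$

Thus $f$ is causal when every word has at most one candidate. We call $f$

- *narrow* if the number of candidates is bounded independently of $u$;
- *finitary* if every word has finitely many candidates;
- *of finite rank* if, for some $k$, all preimages of open sets are $\boldsymbol\Sigma^0_k$ relative to $D$.

Continuity is also understood relative to $D$.

**Definition 4.1 (Covers).** A $\forall\exists$ formula is *covered* by a class of partial maps if its instances are a union of countably many sets, on each of which a map in the class selects solutions.

**Theorem 4.2 (Exact power).** *Let $G=\forall^A\exists^B\psi$ with $\psi$ a safety relation. In each row below, $G$ is derivable from the axiom on the left if and only if it is covered by the class on the right.*

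| Axiom | Class of maps |
|---|---|
| none | causal |
| $\mathsf{Cell}_{\mathbb B}$ | narrow |
| $\mathsf{Heap}_{\mathbb B}$ | finitary |
| $\mathsf{Cell}_{\mathbb N}$ | continuous |
| $\mathsf{Heap}_{\mathbb N}$ | finite rank |

The first row says that all auxiliary lemmas together are worth exactly one case distinction over a natural number. The next two subsections prove the theorem.

### 4.3 Necessity Proof

**Lemma 4.3 (Preservation).** *Let $\mathcal C$ be one of the five classes. If countably many $\forall\exists$ axioms are each covered by $\mathcal C$, then so is every $\forall\exists$ formula derivable from them.*

*Proof.* Each class contains the causal maps and is closed under restriction, pairing and composition. For the first three classes, this follows from

$$|C_{\langle f,g\rangle}(u)|\le|C_f(u)|\cdot|C_g(u)|,\qquad C_{g\circ f}(u)\subseteq\bigcup_{v\in C_f(u)}C_g(v).$$

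For the last two it is standard.

Take $F$ from Lemma 3.2. Start with the identity, and close under pairing and under post-composition with the maps in $F$ and the maps covering the axioms. This gives a countable set $\mathcal H\subseteq\mathcal C$.

For an instance $x$ of the goal, consider $\{h(x)\mid h\in\mathcal H,\ x\in\operatorname{dom}h\}$. This set contains $x$, is $F$-closed and solves the axioms. It therefore contains a solution for $x$. Restricting each $h\in\mathcal H$ to the instances that it solves gives the cover. ∎

Necessity now follows from the properties of the canonical solutions.

**Lemma 4.4 (Canonical solutions).** *$\mathsf{Cell}_{\mathbb B}$ is covered by narrow maps. The four Boolean container formulas are covered by finitary maps. For both choices of $V$, $\mathsf{Cell}_V$ and $\mathsf{Queue}_V$ are covered by continuous maps. All eight formulas are covered by maps of finite rank.*

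*Proof.* A prefix of an instance determines the corresponding prefix of the canonical solution, except for the values of the unread variables. This leaves at most two candidates for the Boolean cell, and finitely many for any Boolean container.

For cells and queues, consider first the instances with infinitely many reads. Every variable is then read, so a finite prefix determines its value. Next, for each $s$, consider the instances with no read after time $s$. On this set, $x[{\le}s]$ determines all stored values. The canonical solution is continuous on each of these countably many sets.

Finally, each canonical solution is the pointwise limit, as $s\to\infty$, of the continuous maps that take only the reads before time $s$ into account. Its preimages of open sets are therefore $\boldsymbol\Sigma^0_2$. ∎

### 4.4 Sufficiency Proof

By Lemma 3.2, it suffices to treat one map $f$ of the cover, with domain $D$. We need a countable $F$ such that every $F$-closed $M$ solving the axiom contains a solution for each $x\in D\cap M$. We then take the union of these sets $F$ over the cover.

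Below, $F$ consists of the causal maps used in the argument, extended causally wherever they are undefined. It depends on $f$, but not on $x$ or $M$. In the first row, we simply take an extension of $f$.

We call a trace of a lazy container a *schedule*. If $M$ contains a schedule and solves the corresponding axiom, we can read predictions off an eager run in $M$:

- For a cell, we get $p\in M$ such that $p[t]$ is the value of the first read strictly after $t$, if there is one.
- For a heap, $p[t]$ lists values for the variables created at time $t$. These are correct for all variables that are eventually read.

#### Boolean Cells

A narrow map has few candidates at any time, but they can keep splitting and dying. The next lemma handles this with a bounded number of variables.

**Lemma 4.5 (Backward labelings).** *For every finite set $Q$ there is a countable $F$ with the following property. Let $M$ be $F$-closed and solve $\mathsf{Cell}_{\mathbb B}$. Let $\delta\in M$ be a stream of maps $\delta_t:Q\to Q$. Then $M$ contains every stream $\lambda$ of maps $\lambda_t:Q\to\mathbb B$ such that $\lambda_{t-1}=\lambda_t\circ\delta_t$ for all $t\ge1$.*

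*Proof.* We causally choose bijections $\sigma_t:Q\to\{1,\dots,|Q|\}$, starting from a fixed $\sigma_0$. For $q$ in the image of $\delta_t$, put

$$\sigma_t(q)=\min\{\sigma_{t-1}(r)\mid\delta_t(r)=q\}.$$

These numbers are distinct. The other elements receive the remaining numbers in a fixed order. Define $d_t=\sigma_t\circ\delta_t\circ\sigma_{t-1}^{-1}$ and $\ell_i[t]=\lambda_t(\sigma_t^{-1}(i))$. Then

$$d_t(i)\le i\qquad\text{and}\qquad \ell_i[t-1]=\ell_{d_t(i)}[t].$$

We show $\ell_i\in M$ by induction on $i$. Consider the schedule that performs $\mathit{read}(\ell_{d_t(i)}[t])$ at each time $t\ge1$ with $d_t(i)<i$, and waits otherwise. It is causal in $\delta,\ell_1,\dots,\ell_{i-1}$, so it belongs to $M$.

If it has infinitely many reads, then $\ell_i[t]$ is always the value of the first read after $t$, and the axiom gives $\ell_i\in M$. Otherwise $\ell_i$ is eventually constant. There are only countably many such streams, and we include them in $F$ as constant maps.

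Finally, $\lambda$ is causal in $\delta$ and the $\ell_i$. ∎

Now let $f$ have at most $K$ candidates for each word, and write $C_t=C_f(x[{\le}t])$. Number the members of $C_t$ lexicographically. For $t\ge1$, each has a *parent* in $C_{t-1}$, obtained by deleting its last letter.

Let $Q$ be the power set of $\{1,\dots,K\}$. Let $\delta_t(X)$ contain the numbers of those members of $C_t$ whose parent has its number in $X$, and let $\delta_0$ be the identity. This stream is causal in $x$. Put $\lambda_t(X)=1$ when $X$ contains the number of $f(x)[{\le}t]$. Then $\lambda_{t-1}=\lambda_t\circ\delta_t$, so $\lambda\in M$. Since $\lambda_t$ and $x[{\le}t]$ determine $f(x)[t]$, we obtain $f(x)\in M$.

#### Boolean Heaps

Let $f$ be finitary, and define $C_t$ as above. A member of $C_t$ is *dead* at time $s\ge t$ if it has no extension in $C_s$. It then stays dead. It is *immortal* if it never dies. The prefixes of $f(x)$ are immortal. Since each $C_t$ is finite, every immortal candidate has an immortal child.

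At time $t$, create one variable for each pair of distinct members of $C_t$. Its value names one member of the pair. As soon as one member is dead, request a read naming the other, or the first if both die together. Serve one request per step, in order of arrival. Only finitely many requests arrive at each step, so all are served. This schedule is causal in $x$.

Whenever exactly one member of a pair is immortal, the prediction names it. Hence a knockout tournament decided by the predictions has an immortal winner whenever it has an immortal participant. Hold such a tournament on $C_0$, then on the children of its winner, and so on. This causally produces $y\in M$ with $y[{\le}t]\in C_t$ for all $t$.

By the definition of candidates, $(x,y)$ is a limit of pairs $(\tilde x,f(\tilde x))$. Since $\psi$ is a safety relation, $y$ is a solution for $x$. This is the only place where the proof uses safety of the goal.

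#### Integer Cells

Let $f$ be continuous. Put $r_0=0$. Let $r_{j+1}$ be the least $s>r_j$ such that all $\tilde x\in D$ extending $x[{\le}s]$ agree on $f(\tilde x)[{\le}r_j]$. These times exist by continuity, and they can be recognized causally.

We use two cells. In the first schedule, the value read at time $r_j$ is the code of $x[{\le}r_j]$. The prediction $p$ satisfies

$$p[t]=x[{\le}r_{j+1}]\qquad\text{for }r_j\le t<r_{j+1}.$$

In the second schedule, the value read at time $r_j$ is $p[r_j]$. On the same interval, its prediction is $x[{\le}r_{j+2}]$. This word determines $f(x)[{\le}r_{j+1}]$, and in particular $f(x)[t]$. Hence $f(x)\in M$.

#### Integer Heaps

A heap provides the predictions of a cell: create a variable at time $0$ and at every later read, and resolve it at the next read. Each oracle machine computes a continuous partial map on streams. Applying the previous construction to all machines makes $M$ a Turing ideal.

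We show that $M$ is also closed under jumps. Given $w\in M$, create variable $e$ at time $e$. At time $s$, look for unread variables $e<s$ such that machine $e$ halts within $s$ steps using only $w[{\le}s]$ as its oracle. If there are any, read the least one with value $s$. Every halting machine is eventually served. The prediction for $e$ therefore bounds its halting time whenever it halts. So $w'$ is computable from $w$ and the predictions, and $w'\in M$.

Now let $f$ have finite rank. The sets $\{x\in D\mid f(x)[t]=a\}$ are the intersections with $D$ of $\boldsymbol\Sigma^0_k$ sets, for a fixed $k$. Take $z$ from (F1), and add the constant map with value $z$ to $F$. Then $f(x)$ is computable from the $k$-th jump of $\langle x,z\rangle$, so $f(x)\in M$. This completes the proof of Theorem 4.2. ∎

## 5 Lower Bounds for Queues and Stacks

Theorem 4.2 reduces unprovability to defeating countably many maps. We now do this for the containers of Section 4.1.

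**Theorem 5.1 (Separations).** *The table shows which goals (rows) are derivable from which axioms (columns).*

| | none | $\mathsf{Cell}_{\mathbb B}$ | $\mathsf{Heap}_{\mathbb B}$ | $\mathsf{Cell}_{\mathbb N}$ | $\mathsf{Heap}_{\mathbb B}$ and $\mathsf{Cell}_{\mathbb N}$ | $\mathsf{Heap}_{\mathbb N}$ |
|---|---|---|---|---|---|---|
| $\mathsf{Cell}_{\mathbb B}$ | **no** | yes | yes | yes | yes | yes |
| $\mathsf{Queue}_{\mathbb B}$ | no | **no** | yes | yes | yes | yes |
| $\mathsf{Queue}_{\mathbb N}$ | no | no | **no** | yes | yes | yes |
| $\mathsf{Stack}_{\mathbb B}$ | no | no | yes | **no** | yes | yes |
| $\mathsf{Stack}_{\mathbb N}$ | no | no | no | no | **no** | yes |

The positive entries follow from Lemma 4.4 and Theorem 4.2. We prove the five bold entries. The other negative entries follow from these and the first row, by transitivity.

### 5.1 Too Many Candidates

Suppose that maps $f_0,f_1,\dots$ select solutions on their domains. We build an instance in phases, where phase $j$ excludes it from the domain of $f_j$.

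For $\mathsf{Cell}_{\mathbb B}$ and causal maps, start with $\mathit{wait}$. In phase $j$, the current prefix has at most one candidate for $f_j$. Read a value that no candidate currently stores.

For $\mathsf{Queue}_{\mathbb B}$ and narrow maps, let $K_j$ bound the number of candidates of $f_j$. In phase $j$, put $n\ge 1$ variables into the empty queue, where $2^n>K_j$. Some word in $\mathbb B^n$ is not the queue content of any candidate. Empty the queue by reading that word.

For $\mathsf{Queue}_{\mathbb N}$ and finitary maps, put one variable into the empty queue. Read a number that none of the finitely many candidates of $f_j$ stores. ∎

### 5.2 Integers Are Not Enough

A stack of bits fits in one integer, with $s\mapsto2s+b$ as the push operation. One might therefore expect integer prophecy variables to handle it, as they handle the queue. The difference is that a variable can stay on a stack forever while infinitely many others are read.

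**Lemma 5.2.** *$\mathsf{Stack}_{\mathbb B}$ is not covered by continuous maps.*

*Proof.* Let continuous maps $f_j$ select solutions on sets $D_j$. We construct an instance $x$ outside all $D_j$ by a finite-injury argument.

A prefix $u$ *forces* a variable on the stack to $b$ for $f_j$ if, for every $\tilde x\in D_j$ extending $u$, the run $f_j(\tilde x)$ stores $b$ in that variable. Initially all indices $j$ are *open*. Each variable on the stack will be owned by an open index. A stage has two parts.

1. If some open $j$ owns a variable that the current prefix forces to a value $b$ for $f_j$, take the least such $j$. Remove the variables above it with $\mathit{get}(0)$, remove this variable with $\mathit{get}(1-b)$, and close $j$.
2. Perform $\mathit{put}$, and give the new variable to the least open index that owns none.

From bottom to top, the owners are always the first few open indices in increasing order. Let $x$ be the resulting infinite trace.

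Suppose $j$ is eventually closed. If $x$ were in $D_j$, then $f_j(x)$ would store $b$ in a variable that is read as $1-b$. So $x\notin D_j$.

Suppose instead that $j$ stays open. After some stage, no further index below $j$ is closed. From then on, part 1 removes only variables owned by indices above $j$. Hence $j$ eventually owns a variable that it keeps forever. If $x$ were in $D_j$, continuity would give a prefix of $x$ that forces this variable. A later stage would then close an index at most $j$, a contradiction. So again $x\notin D_j$. ∎

### 5.3 Combining the Two Extensions

**Lemma 5.3.** *$\mathsf{Stack}_{\mathbb N}$ is not derivable from $\mathsf{Heap}_{\mathbb B}$ and $\mathsf{Cell}_{\mathbb N}$ together.*

*Proof.* Let $F$ be any countable set of causal maps. Each is described by a function on finite words, so a single stream $z$ computes them all. Take $M$ from (F2). It is $F$-closed.

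The set $M$ solves $\mathsf{Cell}_{\mathbb N}$. The canonical solution is computable from the instance, given the time of the last read when there are only finitely many. The set $M$ also solves $\mathsf{Heap}_{\mathbb B}$. The assignments of bits that agree with the reads of an instance are the branches of an infinite binary tree computable from it. The instance and any such branch compute a solution.

By Lemma 3.2, it remains to show that $M$ does not solve $\mathsf{Stack}_{\mathbb N}$. We use Dekker's true stages [5]. Let $a_0,a_1,\dots$ be a $z$-computable enumeration of $z'$ without repetitions. At stage $s$, perform $\mathit{get}(s)$ while the top variable has a tag greater than $a_s$. Then put a variable and tag it with $a_s$. This defines an instance computable from $z$, hence in $M$.

Tags increase from bottom to top. The variable of stage $s$ is therefore read at the first stage $r>s$ with $a_r<a_s$, and its value is $r$. Call $s$ *true* if there is no such $r$.

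Suppose a solution $y\in M$ stores $g(s)$ in the variable of stage $s$. Then $s$ fails to be true exactly when $g(s)>s$ and $a_{g(s)}<a_s$. So $y$ and $z$ decide which stages are true. Every tail of the enumeration attains its minimum at a true stage, so the tags of true stages are unbounded.

To decide whether $n\in z'$, find a true $s$ with $a_s>n$ and inspect $a_0,\dots,a_s$. Thus $z'\in M$, a contradiction. ∎

This completes the proof of Theorem 5.1.

A classical fact shows that even the top level is incomplete. Some closed relation on streams has nonempty sections but admits no Borel choice function [10, Section 18]. Read it as a true $\forall\exists$ safety formula over one-state systems. The maps of a finite-rank cover would extend to total Borel maps, and taking the first successful one would be a Borel choice function. So this formula is not derivable from $\mathsf{Heap}_{\mathbb N}$.

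## 6 Completeness under Finiteness Assumptions

The characterization also shows when the Boolean axioms suffice.

**Corollary 6.1.** *Let $G=\forall^A\exists^B\psi$ be true, with $\psi$ a safety relation.*

1. *If every state of $B$ has finitely many steps, then $G$ is derivable from $\mathsf{Heap}_{\mathbb B}$.*
2. *If $B$ has finitely many states and $\psi$ has finitely many iterated derivatives, then $G$ is derivable from $\mathsf{Cell}_{\mathbb B}$.*

*Proof.* In the first case, $B$ has finitely many run prefixes of each length, so any choice of solutions is finitary.

In the second case, read the instance causally. Keep one run prefix of $B$ for each currently reachable pair of a state and a nonempty derivative. Choose it to extend a prefix kept at the previous step. Since $G$ is true, the kept prefixes form an infinite tree of bounded width. It has an infinite branch by König's lemma, and this branch is a solution by safety. Choosing one for each instance gives a narrow map. ∎

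For finite systems, the goal need not be a safety formula or have the prefix $\forall\exists$.

**Theorem 6.2.** *Let $G$ be a true formula over systems with finitely many states and events, with an arbitrary quantifier prefix and an $\omega$-regular trace relation. Then $G$ is derivable from $\mathsf{Cell}_{\mathbb B}$.*

*Proof.* Regard the quantifiers as ranging over runs. For each existential quantifier, consider the relation between the earlier runs and the choices that make the rest of $G$ true. This relation is $\omega$-regular. Every $\omega$-regular relation contains an $\omega$-regular function with the same domain [15]. We thus obtain $\omega$-regular Skolem functions.

Such a function is narrow. Take a Büchi automaton for its graph, and two candidates for the same input prefix. Suppose that accepting runs through these candidates reach the same state at the end of the prefix. Exchanging the candidates then gives two outputs for one input, so the candidates are equal. Hence the number of states bounds the number of candidates.

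The construction for Boolean cells in Section 4.4 applies to any narrow map. It gives a countable $F$ such that $F$-closed sets solving $\mathsf{Cell}_{\mathbb B}$ are closed under the Skolem functions. Take the HyCo lemmas from the proof of Lemma 3.2, together with $\exists^N x.\,\mathit{true}$. In every interpretation that satisfies them and the axiom, the systems of $G$ are interpreted by $T_M$ for a nonempty set $M$ of this kind. Hence $G$ holds. ∎

**Corollary 6.3.** *Given finite systems and a deterministic safety automaton for $\psi$, one can decide in exponential time whether $\forall^A\exists^B\psi$ is derivable without axioms.*

*Proof.* Build the product safety automaton that reads a run of $A$ and guesses a solution. Check by the subset construction that it accepts all runs of $A$. If so, a causal cover amounts to countably many strategies for resolving its nondeterminism, one of which succeeds on each accepted word. This is $\omega$-explorability, which is decidable in exponential time for safety automata [7]. ∎

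## 7 Related Work and Discussion

### 7.1 Prophecies for Hyperproperties

Coenen et al. [3] introduced the game-based method and used prophecies to strengthen it. Beutner and Finkbeiner [2] proved that $\omega$-regular prophecies are complete for $\forall^*\exists^*$ formulas on finite systems. Winter and Zimmermann [17] extended this to arbitrary prefixes, using games of imperfect information.

These constructions compute prophecies for each instance. Theorem 6.2 uses one fixed axiom, but leaves work to the logical consequence step and does not give a faster model checker. Its proof also shows that the truth values of an $\omega$-regular prophecy form a narrow map. Such prophecies therefore cannot prove $\mathsf{Queue}_{\mathbb B}$, even when applied to ghost traces and combined with lemmas.

### 7.2 Prophecies in Program Logics

Prophecy variables originate with Abadi and Lamport [1]. Corollary 6.1(1) is an analogue of their completeness theorem and of its formulation by simulations [13]. Creating and later resolving a variable, and the lazy coin example, follow Jung et al. [9]. Lamport and Merz [12] study single predictions and collections of predictions. Our axioms predict values from a countable set. A constant that predicts an entire infinite trace is outside their scope.

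Frenkel et al. [6] show that prophecy increases the power of incremental safety proofs when the available invariants are restricted. Our separations place no restriction on the assertion language.

### 7.3 Automata and Reverse Mathematics

Hazard, Idir and Kuperberg [7] study countable families of strategies for finite automata, and narrow maps are close to the width of Kuperberg and Majumdar [11]. We identify these notions with derivability in HyCo and extend the analysis to infinite systems. Pradic and Riba [14] give a logic whose witnesses are finite-state causal functions.

Lemma 4.3 is a Skolem hull argument. The Turing ideals, Scott sets and jump ideals in our proofs are the familiar $\omega$-models of $\mathsf{RCA}_0$, $\mathsf{WKL}_0$ and $\mathsf{ACA}_0$ [16]. Causality changes their relationship. Although $\mathsf{WKL}_0$ extends $\mathsf{RCA}_0$, Boolean heaps do not subsume integer cells, because a witness must be produced on time. The numbering in Lemma 4.5 adapts the standard bookkeeping for merging automaton runs.

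## 8 Conclusion

For $\forall\exists$ safety goals over countable systems without dead ends, we have determined what follows from HyCo lemmas alone and from four kinds of prophecy variables. Lemmas add exactly a countable case distinction. Beyond that, both the range of the variables and the way they are allocated matter, already for queues and stacks.

The derivations we construct may use noncomputable strategies and case distinctions, and our proofs have not been mechanized. We also leave open whether Corollary 6.3 extends from safety to all $\omega$-regular relations.
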